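\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\ff}{\varphi}
\newcommand{\ee}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\Az}{\cA\langle\!\langle z\rangle\!\rangle}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Moments of polynomials in free variables]{Moments of polynomials in free random variables: a converse to the algebraicity theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all joint distributions of polynomials in free random variables whose laws are taken, with repetitions allowed, from a prescribed set of compactly supported measures with algebraic Cauchy transform. The polynomials have complex coefficients and need not be selfadjoint, and a distribution is a collection of moments. The same construction gives a converse to a theorem of Kontsevich: every algebraic series in $1+z\ZZ[[z]]$ is the zeta function of a single element of the integral group ring of the free group on two generators.
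\end{abstract}
\maketitle

\section{Introduction}

Calculations with free random variables tend to end in algebraic equations. Rao and Speicher \cite{RS} obtain such equations for products $xy$ with a centered factor, and the polynomial method of Rao and Edelman \cite{RE} produces them systematically. General theorems lie behind this. The moment series of an element in the group algebra of a free group is algebraic \cite{CS,Sau,GB}. So is the moment series of a polynomial in free variables with algebraic distributions, by work of Shlyakhtenko and Skoufranis \cite{SS} and of Anderson \cite{And}. For free groups, Kontsevich \cite{Kon} showed that even the \emph{zeta function}
$$\exp\sum_{n\geq1}\ff(a^n)\frac{z^n}n$$
is algebraic, and Kassel and Reutenauer \cite{KR} extended this to matrices.

We ask which series actually occur. The closest earlier answer that we know is Jacob's version \cite{Jac} of a theorem of Shamir (see \cite[Theorem 3.3]{KR}): every algebraic series can be read off from one \emph{entry} of products of matrices over the group ring of a free group. For moments with respect to the trace the situation is different. There one cannot prescribe where a path starts and ends, and, as Kontsevich's theorem shows, not every algebraic series is possible.

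We give a necessary and sufficient condition. It applies to joint distributions of any number of polynomials, and to any set $\cM$ of compactly supported algebraic laws, not all point masses, of which arbitrarily many free copies may be used (Theorem \ref{thm:main}). For one polynomial it says that $G(\xi)\,d\xi$, where $G$ is the Cauchy transform, is a rational linear combination of algebraic pull-backs of $d\xi/\xi$ and of the forms $G_\mu(\xi)\,d\xi$, $\mu\in\cM$ (Theorem \ref{thm:one}). For free groups we obtain the classification over every subring of $\CC$ (Theorem \ref{thm:group}). In particular, a sequence of integers is the sequence of constant terms of the powers of an element of $\ZZ[\FF_2]$ if and only if its generating series is algebraic and it satisfies the Gauss congruences (Theorem \ref{thm:zeta}).

The proofs rest on the case in which, as Rao and Speicher point out \cite[Section 3]{RS}, no $S$-transform exists: a product of centered free variables has the moments of $\delta_0$. This lets us attach to a polynomial auxiliary parts which solve algebraic equations without contributing moments of their own.

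As in the algebraic part of \cite{RS}, we deal with moments and not with $*$-moments. Our conditions are in particular necessary for selfadjoint polynomials. The polynomials which we construct are in general not selfadjoint, and we will see that this cannot be avoided.

\section{Main result: joint distributions}

We begin with the notation. Random variables are elements of a tracial $C^*$-probability space $(\cA,\ff)$, which we enlarge by free products when necessary. On the group algebra of the free group $\FF_k$, the trace $\ff$ is the coefficient of the identity. A \emph{distribution} in $d$ variables is a linear functional $\tau$ on $\CC\langle X_1,\dots,X_d\rangle$ with $\tau(1)=1$ and $\tau(PQ)=\tau(QP)$. The distribution of a tuple $a=(a_1,\dots,a_d)$ is $P\mapsto\ff(P(a))$. With non-commuting letters $z=(z_1,\dots,z_d)$ we put
\begin{align*}
\psi_\tau&:=\sum_{n\geq1}\ \sum_{i_1,\dots,i_n}\tau(X_{i_1}\cdots X_{i_n})\,z_{i_1}\cdots z_{i_n},\\
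L_\tau&:=\sum_{n\geq1}\frac1n\sum_{i_1,\dots,i_n}\tau(X_{i_1}\cdots X_{i_n})\,z_{i_1}\cdots z_{i_n}.
\end{align*}
We also write $\psi_a,L_a$ for a tuple $a$, and $\psi_\mu,L_\mu$ for a measure $\mu$. For $d=1$ the zeta function is $\exp L_a$.

For two series, $f\sim g$ means that $f-g$ is in each degree a sum of commutators. Equivalently, the coefficients of $f$ and $g$ have the same sum over each rotation class of words. By traciality, $L_\tau\sim L_{\tau'}$ implies $\tau=\tau'$. For $d=1$ the relation $\sim$ is equality.

\begin{definition}
Let $K$ be a unital subring of $\CC$. A \emph{system} over $K$ consists of finitely many equations $Y_j=p_j(z,Y)$, where the $p_j$ are non-commutative polynomials over $K$ with no constant term and no monomial of the form $Y_k$. It has a unique solution in series without constant term. A series is \emph{$K$-algebraic} if it differs by an element of $K$ from a component of such a solution. For $K=\CC$ we just say \emph{algebraic}.

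A square matrix of series is \emph{small} if its constant term is strictly upper triangular.
\end{definition}

A product of $n$ small $n\times n$ matrices has no constant term, so small matrices can be substituted into power series. We can now state our main results.

\begin{theorem}\label{thm:main}
Let $\cM$ be a set of compactly supported probability measures on $\RR$ with algebraic moment series, not all of them point masses. For a distribution $\tau$ in $d$ variables the following are equivalent.

{\rm (1)} There are free selfadjoint $x_1,\dots,x_k$ with laws in $\cM$, repetitions allowed, and complex non-commutative polynomials $P_1,\dots,P_d$ such that $(P_1(x),\dots,P_d(x))$ has distribution $\tau$.

{\rm (2)} There are an algebraic series $B$ with constant term $1$, finitely many $\mu_j\in\cM$, and small matrices $W_j$ with algebraic entries such that
\begin{equation}\label{eq:main}
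L_\tau\sim\log B+\sum_j\Tr L_{\mu_j}(W_j).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:group}
Let $K$ be a unital subring of $\CC$ and $k\geq2$. A distribution $\tau$ is the distribution of a tuple in $K[\FF_k]$ if and only if $L_\tau\sim\log B$ for a $K$-algebraic series $B$ with constant term $1$.
\end{theorem}

Note that every series without constant term is equivalent to exactly one $L_\tau$. Thus the data $B$ and $W_j$ can be prescribed at will.

In this section we prove that the conditions are necessary. We first collect the facts on algebraic series which we need. Part (3) is the weighted form of a normal form theorem of Rosenkrantz \cite{Ros}.

\begin{proposition}\label{prop:alg}
{\rm (1)} Let $P_1,\dots,P_m$ be $K$-algebraic series in $(z,Y)$ without constant term, such that the coefficients of the $Y_k$ in the $P_j$ form a nilpotent matrix. Then the unique solution without constant term of $Y=P(z,Y)$ is $K$-algebraic. In particular, $K$-algebraic series are closed under sums, products, substitution, and inversion of series with constant term $1$.

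{\rm (2)} If small matrices with $K$-algebraic entries are substituted into a $K$-algebraic series, then the result has $K$-algebraic entries.

{\rm (3)} Finitely many $K$-algebraic series without constant term are always components of the solution of a system in which every monomial begins and ends with one of the letters $z_i$.

{\rm (4)} Let $d=1$, and let $K$ be $\ZZ$ or a field. A series in $K[[z]]$ is $K$-algebraic if and only if it is algebraic over $K[z]$.
\end{proposition}

\begin{proof}
(1) Write the $P_j$ as the first $m$ components of the solution of a system $Z=q(z,Y,Z)$, and replace $Y_j$ by $Z_j$. The part which is linear in $Z$ is then given by a nilpotent matrix $N$, and $Z=(1-N)^{-1}(q-NZ)$ is a system over $K$.

(2) Substitute the matrices into a system for the series. The unknowns become small matrices. Subtract their constant terms and regard the entries of the remainders as new unknowns. The linear part of the equations consists of maps $Z\mapsto NZN'$, with $N,N'$ upper triangular and at least one of them strictly so. It is therefore nilpotent, and (1) applies.

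(3) Write a system in row form as $Y=b+YC$, where $b$ collects the monomials beginning with a letter. The matrix $C$ has no constant term. With $Z=C+C^2+\cdots$ we have
$$Y=b+bZ,\qquad Z=C+CZ.$$
In the second equation replace each leading $Y_k$ by $(b+bZ)_k$. Now all monomials begin with a letter. Write this new system in column form as $Y=b+CY$, where $b$ collects the monomials ending with a letter. With $Z=C+C^2+\cdots$ we have
$$Y=b+Cb+CZb,\qquad Z=C+CC+CZC.$$
It remains to replace each final $Y_k$ in the second equation by means of the first.

(4) The ``only if'' part is classical, see \cite[Theorem 3.2]{KR}. Conversely, let $P(z,f)=0$ with $0\neq P\in K[z,y]$. We use Artin approximation in the form due to Popescu \cite{Pop}, \cite[Tag 0AH5]{Stacks}: a solution in $K[[z]]$ of polynomial equations over $K[z]$ can be approximated $z$-adically by solutions in the henselization of $K[z]$ along $(z)$. Since $P$ has finitely many roots, $f$ itself lies in the henselization. Hence it comes from an \'etale, in particular finitely generated, $K[z]$-algebra $E$ with $E/zE=K$. Choose generators $Y_j\in zE$ of $E$, one of which gives $f-f(0)$. They satisfy equations $Y_j=z\,p_j(z,Y)$.
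\end{proof}

Let $\Az$ be the algebra of series with coefficients in $\cA$, the letters commuting with $\cA$. We apply $\ff$ coefficientwise. For a small matrix $X$ over $\Az$ put
$$\Lambda(1-X):=\sum_{n\geq1}\frac1n\Tr\ff(X^n).$$
Thus $L_a=\Lambda(1-\sum a_iz_i)$. We have $\Tr\ff(XX')\sim\Tr\ff(X'X)$, so the Baker--Campbell--Hausdorff formula gives
\begin{equation}\label{eq:mult}
\Lambda(HH')\sim\Lambda(H)+\Lambda(H')
\end{equation}
whenever $1-H$ and $1-H'$ are small. In particular, a sum of logarithms of scalar series is equivalent to a single logarithm.

The next statement is a determinant version of the centering argument which Haagerup used for the $R$-transform \cite{Haa}. The formulas that we derive from it are close to those in \cite{BBGSS} for periodic operators on trees and in \cite[Theorem 3.1]{Kar} for matrix semicircles.

\begin{proposition}\label{prop:det}
Let $V_j\in\Az$ be finitely many series without constant term, with coefficients in free subalgebras $\cA_j$. If $\ff((1-V_j)^{-1})=1$ for all $j$, then
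$$\Lambda\Bigl(1-\sum_jV_j\Bigr)\sim\sum_j\Lambda(1-V_j).$$
\end{proposition}

\begin{proof}
Let $\mathbf V$ be the matrix with $\mathbf V_{jl}=V_j$. Since $\Tr\mathbf V^n=(\sum V_j)^n$, the left side equals $\Lambda(1-\mathbf V)$. Now $1-\mathbf V=\operatorname{diag}(1-V_j)\,(1-\mathbf C)$, where $\mathbf C_{jj}=0$ and $\mathbf C_{jl}=(1-V_j)^{-1}-1$ for $l\neq j$. The coefficients of $\Tr\mathbf C^n$ are sums of alternating products of centered free variables. Hence $\Lambda(1-\mathbf C)=0$, and we apply \eqref{eq:mult}.
\end{proof}

\begin{proof}[Proof of necessity in Theorems \ref{thm:main} and \ref{thm:group}]
We first treat the generators themselves, using new letters $t_j$. In Theorem \ref{thm:main} add the variable $x_0=1$. By Proposition \ref{prop:alg}(1), the equations
$$\bigl(1+\psi_{x_j}(w_j)\bigr)w_j=Ht_j,\qquad H:=1+\sum_l\psi_{x_l}(w_l),$$
have algebraic solutions $w_j$ without constant term. Put
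$$1-V_j:=\bigl(1+\psi_{x_j}(w_j)\bigr)(1-w_jx_j).$$
Then $\ff((1-V_j)^{-1})=1$ and $1-\sum V_j=H(1-\sum t_jx_j)$. Proposition \ref{prop:det} gives
\begin{equation}\label{eq:gen}
\Lambda\Bigl(1-\sum_jt_jx_j\Bigr)\sim\log H-\sum_j\log\bigl(1+\psi_{x_j}(w_j)\bigr)+\sum_jL_{x_j}(w_j).
\end{equation}
The term $L_{x_0}(w_0)=-\log(1-w_0)$ is also a logarithm.

For the generators $u_j$ of $\FF_k$ we use letters $t_j,t_j'$. Put $D_j:=(1-w_jw_j')^{-1}$ and
$$1-V_j:=(1-w_j'u_j^{-1})D_j(1-w_ju_j).$$
The inverse of this series is $(1-w_ju_j)^{-1}+(1-w_j'u_j^{-1})^{-1}-1$, which has mean $1$. Let $w_j,w_j'$ be the $\ZZ$-algebraic solutions of
$$D_jw_j=Ht_j,\qquad w_j'D_j=Ht_j',\qquad H:=1+\sum_l(D_l-1+w_l'D_lw_l).$$
Then $1-\sum V_j=H(1-\sum(t_ju_j+t_j'u_j^{-1}))$. The two outer factors of $1-V_j$ have $\Lambda=0$, and thus
\begin{equation}\label{eq:gengroup}
\Lambda\Bigl(1-\sum_j(t_ju_j+t_j'u_j^{-1})\Bigr)\sim\log H-\sum_j\log D_j.
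\end{equation}

Now let the $a_i$ be polynomials in the generators. Write $\sum a_iz_i$ as a sum of terms $\gamma y_1\cdots y_rz_i$, where $r\geq1$, $\gamma$ is a scalar and each $y_l$ is one of the $x_j$, respectively of the $u_j^{\pm1}$. Represent each term by a cycle through a vertex $1$, with $r-1$ new vertices numbered increasingly and with weights $y_1,\dots,y_{r-1},\gamma y_rz_i$ on its arrows. The weighted adjacency matrix is $X=X'+X''$, where $X'$ is constant and strictly upper triangular, and $X''$ contains the last arrows. The matrix $(1-X')^{-1}X''$ vanishes outside its first column and has the corner entry $\sum a_iz_i$. So $\Lambda(1-X)\sim L_a$ by \eqref{eq:mult}.

The matrix $X$ is a linear combination of the generators, with small matrices of polynomials in $z$ as coefficients. Substitute these matrices for the letters in \eqref{eq:gen} or \eqref{eq:gengroup} and take the trace. This preserves $\sim$, and Proposition \ref{prop:alg}(2) applies. It remains to consider terms $\Tr\log H'$, where $1-H'$ is small with $K$-algebraic entries. Gaussian elimination writes $H'$ as the product of a lower unitriangular, a diagonal and an upper unitriangular matrix of the same kind. By \eqref{eq:mult}, $\Tr\log H'$ is then equivalent to the logarithm of the product of the diagonal entries. Collecting all logarithms gives $\log B$.
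\end{proof}

\section{Construction of the polynomials}

The right side of \eqref{eq:main} is of the form $\Lambda(1-X)$ for a matrix $X$ with algebraic entries. We have to replace $X$ by a scalar expression $\sum a_iz_i$. It is convenient to describe this with graphs.

\begin{definition}
A \emph{network} $\Gamma$ is a finite directed graph whose arrows carry weights in $\Az$, such that every cycle contains an arrow whose weight has no constant term. The weight of a path is the ordered product of the weights of its arrows. We denote by $\Gamma(v,v')$ the sum of the weights of all paths from $v$ to $v'$, including the empty path if $v=v'$. The \emph{return sum} of an arrow $p\to q$ is $\Gamma(q,p)$.
\end{definition}

We will use $R$-diagonal elements, for which we refer to \cite[Lecture 15]{NS}. Such an element $c$ has the same $*$-distribution as $u|c|$, where $u$ is a Haar unitary free from $|c|$. Haar unitaries are $R$-diagonal, and so are products of two free selfadjoint variables with vanishing odd moments. We call $c$ \emph{normalized} if $\ff(c^*c)=1$.

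The following proposition says that an arrow with centered return sum can be replaced by a detour through a part of the network which computes its weight.

\begin{proposition}\label{prop:detour}
Let some arrows $e:p_e\to q_e$ of a network $\Gamma$ be marked. Assume that their weights $f_e$ have scalar coefficients, and that there are vertices $s_e,t_e$ with
\begin{equation}\label{eq:detour}
\ff\bigl(\Gamma(s_e,t_e)\bigr)=f_e,\qquad\ff\bigl(\Gamma(q_e,p_e)\bigr)=0.
\end{equation}
Let the $c_e$ be normalized $R$-diagonal elements, $*$-free from each other and from the coefficients of all weights. Add arrows $p_e\to s_e$ of weight $c_e$ and $t_e\to q_e$ of weight $c_e^*$, and assume that the result is still a network. Then delete the marked arrows. The network $\Gamma'$ so obtained satisfies
$$\ff\bigl(\Gamma'(v,v')\bigr)=\ff\bigl(\Gamma(v,v')\bigr)\qquad\text{for all }v,v'.$$
\end{proposition}

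\begin{proof}
We may assume $c_e=u_eh_e$, where $u_e$ is a Haar unitary, $h_e=h_e^*$, $\ff(h_e^2)=1$, and all these elements are free from each other and from the weights. Add to $\Gamma$ new vertices $s_e',t_e'$ and arrows $s_e'\to s_e$ and $t_e\to t_e'$ of weight $h_e$. Sums over paths between old vertices do not change, and \eqref{eq:detour} holds with $s_e',t_e'$ in place of $s_e,t_e$. This reduces the claim to the case $c_e=u_e$.

The sums $\Gamma(v,v')$ are the entries of $(1-X)^{-1}$, where $X$ is the weighted adjacency matrix. In terms of matrix units, passing to $\Gamma'$ adds to $X$ the matrix
$$N=\sum_e\bigl(u_eE_{p_es_e}+u_e^{-1}E_{t_eq_e}-u_ef_eu_e^{-1}E_{p_eq_e}\bigr).$$
Expand $(1-X-N)^{-1}$ in powers of $N$. This converges, because the graph with both the old and the new arrows is a network. Collect the terms with the same sequence of symbols $u_e^{\pm1}$. A consecutive pair $u_e,u_e^{-1}$ arises either from the first two summands of $N$ or from the third, and two such pairs never overlap. Hence $\Gamma'(v,v')-\Gamma(v,v')$ is a sum of products
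$$r_0\,u_{e_1}^{\pm1}\,r_1\,u_{e_2}^{\pm1}\cdots u_{e_n}^{\pm1}\,r_n,\qquad n\geq1,$$
where the coefficients of the $r_l$ lie in the algebra generated by the old weights. Between $u_e$ and $u_e^{-1}$ stands $\Gamma(s_e,t_e)-f_e$, and between $u_e^{-1}$ and $u_e$ stands $\Gamma(q_e,p_e)$. Both are centered.

Split every other $r_l$ into its mean and its centered part. Taking out a mean never brings two mutually inverse symbols together. We are thus left with alternating products of centered elements and non-trivial reduced words in the $u_e$. These have mean zero by freeness.
\end{proof}

Return sums are derivatives of $\Lambda$ with respect to weights. So the second condition in \eqref{eq:detour} asks that we be at a critical point. We will arrange this with Lagrange multipliers.

\begin{proposition}\label{prop:build}
Let $X=\sum_jY_jX_j$ be a finite sum, where the $X_j$ are $n\times n$ matrices over $\cA$ and the $Y_j$ are $K$-algebraic series without constant term. Assume that the series
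$$g_j:=\Tr\ff\bigl((1-X)^{-1}X_j\bigr)$$
are $K$-algebraic. Let $c_1,c_2,\dots$ be normalized $R$-diagonal elements, $*$-free from each other and from the entries of the $X_j$. Then the $K$-algebra generated by these entries and by the $c_l,c_l^*$ contains a tuple $a$ with $L_a\sim\Lambda(1-X)$.
\end{proposition}

\begin{proof}
By adding further unknowns with $X_j=0$, we may assume that the $Y_j$ form the solution of a system $Y_j=p_j(z,Y)$.

\emph{Step 1: the multipliers.} Let $T$ be one of the variables $z_i,Y_j$ and let $\lambda$ be a series. Put
$$\partial_Tp[\lambda]:=\sum\gamma\,m''\lambda\,m',$$
where the sum runs over all ways of writing a term of the polynomial $p$ as $\gamma m'Tm''$, and the monomials $m',m''$ are evaluated at the solution. Define $\lambda_j$, $\nu_i$ and $M$ by
\begin{equation}\label{eq:lagrange}
\lambda_j=g_j+\sum_k\partial_{Y_j}p_k[\lambda_k],\qquad
\nu_i=\sum_k\partial_{z_i}p_k[\lambda_k],\qquad
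M=1+\sum_i\nu_iz_i.
\end{equation}
In the first equation $m'm''$ is never the empty word. So we have $\lambda_j(0)=g_j(0)\in K$, and Proposition \ref{prop:alg}(1), applied to the unknowns $\lambda_j-\lambda_j(0)$, shows that all these series exist and are $K$-algebraic.

Let $\cN$ be the derivation which multiplies each word in $z$ by its length. Then $\cN\Lambda(1-X)\sim\sum_jg_j\,\cN Y_j$. On the other hand, apply $\cN$ to $Y_k=p_k(z,Y)$, multiply by $\lambda_k$ from the left, sum and rotate. By \eqref{eq:lagrange} this gives
$$\sum_k\lambda_k\,\cN Y_k\sim\sum_j(\lambda_j-g_j)\,\cN Y_j+\sum_i\nu_iz_i.$$
Hence $\cN\Lambda(1-X)\sim M-1$. Since $\cN L_a=\psi_a$, it suffices to find a tuple with $1+\psi_a=M$.

\emph{Step 2: a network at a critical point.} Write $\lambda_j=\lambda_j(0)+\lambda_j'$ and $\nu_i=\nu_i(0)+\nu_i'$, and let $\zeta_i$ be a new symbol with the value $z_i$. We call the symbols $Y_j,\zeta_i,\lambda_j',\nu_i'$ the \emph{parameters}. Their values are $K$-algebraic and have no constant term. An arrow labelled by a parameter has its value as weight.

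Our network has two disjoint parts. The first has vertices $1,\dots,n$. For all $j,v,v'$ it has a path from $v$ to $v'$ through a new vertex, consisting of an arrow of weight $(X_j)_{vv'}$ and an arrow labelled $Y_j$. Here the means of the return sums of the arrows labelled $Y_j$ add up to $g_j$.

The second part has vertices $*,o,o_1,\dots,o_d$. It has an arrow $*\to o$ of weight $1$, two arrows $o\to o_i$, one of weight $\nu_i(0)$ and one labelled $\nu_i'$, and an arrow $o_i\to*$ of weight $z_i$. We call the last one a \emph{letter arrow}. Furthermore, expand
$$Q:=\sum_j\lambda_j\bigl(p_j(\zeta,Y)-Y_j\bigr)-\sum_i\nu_i\zeta_i$$
as a polynomial over $K$ in the parameters. For each of its terms $\gamma T_1\cdots T_r$, where necessarily $r\geq1$, attach to $o$ a cycle through new vertices, consisting of an arrow of weight $\gamma$ and arrows labelled $T_1,\dots,T_r$.

The paths of first return to $o$ have total weight $Q+\sum\nu_iz_i=0$. Therefore
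\begin{equation}\label{eq:M}
\Gamma(o,o)=1,\qquad\Gamma(*,*)=1+\Gamma(o,o)\sum_i\nu_iz_i=M.
\end{equation}
Thus the return sum of an arrow in the second part is the weight of the way from its end to $o$, times the weight of the way from $o$ to its start. Let us add the means of the return sums of all arrows with the same label, in both parts. For the labels $\lambda_j'$, $\nu_i'$, $\zeta_i$ and $Y_j$ we obtain, respectively,
$$p_j-Y_j,\qquad z_i-\zeta_i,\qquad\sum_k\partial_{z_i}p_k[\lambda_k]-\nu_i,\qquad
g_j+\sum_k\partial_{Y_j}p_k[\lambda_k]-\lambda_j.$$
All four vanish.

\emph{Step 3: centering each return sum.} Let $v_k\to v_k'$, $1\leq k\leq r$, be the arrows labelled by a parameter $T$. Take $r$ unused elements $b_1,\dots,b_r$ from the sequence $(c_l)$. Replace these $r$ arrows by the following:
\begin{itemize}
\item one arrow $v\to v'$ labelled $T$ between two new vertices, arrows $v_k\to v$ of weight $b_k$, and arrows $v'\to v_l'$ of weight $b_l^*$;
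\item for all $k,l$ an arrow $v_k\to v_{kl}$ of weight $\delta_{kl}-b_kb_l^*$ to a new vertex, and an arrow $v_{kl}\to v_l'$ labelled $T$.
\end{itemize}
The two routes belonging to $(k,l)$ have total weight $\delta_{kl}T$, so sums over paths between old vertices do not change. The return sums of the new labelled arrows are
$$\sum_{k,l}b_l^*\,\Gamma(v_l',v_k)\,b_k\qquad\text{and}\qquad
\Gamma(v_l',v_k)\,(\delta_{kl}-b_kb_l^*).$$
By freeness the first has mean $\sum_k\ff(\Gamma(v_k',v_k))$, which is zero by Step 2. The second has mean zero because $\ff(b_kb_l^*)=\delta_{kl}$. We do this for every parameter and mark all labelled arrows. Each of them now has a centered return sum.

\emph{Step 4: computing the parameters.} Put $w_i:=z_iM$. By Proposition \ref{prop:alg}(1), applied to $z_i=w_i-z_i(M(z)-1)$, the $z_i$ are $K$-algebraic series in $w$. The same then holds for the values of all parameters. By Proposition \ref{prop:alg}(3) these values are among the components $U_j$ of the solution of a system $U_j=\tilde p_j(w,U)$ whose monomials begin and end with some $w_i$.

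We add a third part to the network, disjoint from the others. For each $j$ take vertices $s_j,t_j$, and for each term of $\tilde p_j$ a path from $s_j$ to $t_j$ through new vertices which spells this term. A factor $U_k$ is spelled by a marked arrow of weight $U_k$. A factor $w_i$ is spelled by a letter arrow of weight $z_i$, followed by a marked arrow of weight $M$. The coefficient of the term is put on the first letter arrow. Then $\Gamma(s_j,t_j)=U_j$. The third part has no cycles, so all its return sums vanish.

Now every marked arrow satisfies \eqref{eq:detour}. For an arrow which carries $U_j$, or the corresponding parameter, we take $(s_e,t_e)=(s_j,t_j)$. For an arrow of weight $M$ we take $s_e=t_e=*$ and use \eqref{eq:M}.

\emph{Step 5: the polynomials.} Add the arrows of Proposition \ref{prop:detour}, with unused elements $c_e$. We check that the result is a network. Every arrow leaving $s_j$ is a letter arrow. Every arrow entering $*$ is a letter arrow or can only be preceded by one. Every arrow entering $t_j$ starts at $*$ or can only be preceded by a letter arrow. So a cycle which meets $*$, some $s_j$ or some $t_j$ contains a letter arrow. Any other cycle contains none of the added arrows, and is thus a cycle of $\Gamma$. Proposition \ref{prop:detour} therefore gives
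$$\ff\bigl(\Gamma'(*,*)\bigr)=M.$$

In $\Gamma'$ all weights are constant, except those of the letter arrows. A letter arrow either ends at $*$, or its only continuation is an arrow of weight $c_e$ ending at $*$. There is no other way to enter $*$. So a path of first return to $*$ contains exactly one letter arrow. If its weight is not zero, then it contains no cycle before that arrow, and hence there are only finitely many such paths. Their total weight is thus $\sum a_iz_i$, with $a_i$ in the required $K$-algebra. It follows that $\Gamma'(*,*)=(1-\sum a_iz_i)^{-1}$, and so $1+\psi_a=M$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorems \ref{thm:main} and \ref{thm:group}]
For Theorem \ref{thm:group} take $n=1$, $X_1=1$ and $Y_1=1-B^{-1}$. Then $\Lambda(1-X)=\log B$ and $g_1=B$. As $c_l$ we take the free Haar unitaries $u_1^{-l}u_2u_1^l$.

For Theorem \ref{thm:main}, let $x_j$ be free variables with laws $\mu_j$, and let $W_j^0$ be the constant term of $W_j$. Let $X$ be the direct sum of $1-B^{-1}$ and of the matrices
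$$(1-W_j^0x_j)^{-1}(W_j-W_j^0)\,x_j.$$
The inverse here is a matrix of polynomials in $x_j$. By \eqref{eq:mult}, $\Lambda(1-X)$ is equivalent to the right side of \eqref{eq:main}. As the series $Y$ we take $1-B^{-1}$ and the entries of the $W_j-W_j^0$. The corresponding series $g$ are $B$ and the entries of $\ff(x_j(1-W_jx_j)^{-1})$. This matrix is obtained by substituting $W_j$ into $\psi_{\mu_j}(t)/t$, so its entries are algebraic.

Finally, some $\mu\in\cM$ has variance $\sigma^2>0$. If $y_1,\dots,y_4$ are free with law $\mu$, then $y_1-y_2$ and $y_3-y_4$ have vanishing odd cumulants, and hence vanishing odd moments. So $(y_1-y_2)(y_3-y_4)/(2\sigma^2)$ is $R$-diagonal and normalized. We take free copies of it as the $c_l$. Only finitely many of them occur in $a$.
\end{proof}

\section{Case of a single polynomial}

For $d=1$ the conditions can be stated without matrices. Let $m_1,m_2,\dots$ be complex numbers and put
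$$\psi(z)=\sum_{n\geq1}m_nz^n,\qquad L(z)=\sum_{n\geq1}m_n\frac{z^n}n,\qquad
G(\xi)=\frac{1+\psi(1/\xi)}\xi.$$

\begin{theorem}\label{thm:zeta}
{\rm (1)} Let $K$ be $\ZZ$ or a subfield of $\CC$. The zeta functions of the elements of $K[\FF_2]$ are exactly the algebraic series in $1+zK[[z]]$.

{\rm (2)} A sequence of integers has the form $m_n=\ff(a^n)$ with $a\in\ZZ[\FF_2]$ if and only if $\psi$ is algebraic and the Gauss congruences
$$\sum_{k\mid n}\operatorname{mob}(n/k)\,m_k\equiv0\pmod n$$
hold for all $n\geq1$, where $\operatorname{mob}$ is the M\"obius function.
\end{theorem}

\begin{proof}
(1) Combine Theorem \ref{thm:group} with Proposition \ref{prop:alg}(4).

(2) We have $\exp L=\prod_n(1-z^n)^{-e_n}$, where $ne_n$ is the sum above. So the congruences say that $\exp L$ has integer coefficients. A series in $1+z\ZZ[[z]]$ with algebraic logarithmic derivative is algebraic, by a theorem which goes back to D.~and G.~Chudnovsky (see \cite[Theorem 4.4]{KR}, and also \cite{DR}). Hence the two conditions together say that $\exp L$ is an algebraic series with integer coefficients, and (1) applies.
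\end{proof}

For general $\cM$ the criterion is one of integration in finite terms.

\begin{theorem}\label{thm:one}
Let $\cM$ be as in Theorem \ref{thm:main}. The $m_n$ are the moments of a complex polynomial in free variables with laws in $\cM$, repetitions allowed, if and only if $G$ is algebraic and
\begin{equation}\label{eq:forms}
G(\xi)\,d\xi=q_0\frac{df_0}{f_0}+\sum_{j=1}^rq_j\,G_{\mu_j}(f_j)\,df_j
\end{equation}
for some $q_j\in\QQ$, $\mu_j\in\cM$ and non-constant algebraic functions $f_j$ of $\xi$. Here arbitrary branches of the algebraic functions $G_{\mu_j}$ are allowed.
\end{theorem}

In other words, \eqref{eq:forms} is an identity on a compact Riemann surface which covers that of $G$ and maps to those of the $G_{\mu_j}$.

We will use Rosenlicht's generalized Jacobian $J$ of a compact Riemann surface $Z$ with an effective divisor $\mathfrak m$, see \cite[Chapter V]{Ser}. It is a commutative algebraic group, an extension of an abelian variety by a product of copies of $\CC^*$ and $\CC$. For a base point $p$ outside $\mathfrak m$ there is an algebraic map $\iota:Z\setminus\mathfrak m\to J$ with $\iota(p)=0$. Pull-back by $\iota$ is an isomorphism from the invariant $1$-forms on $J$ onto the $1$-forms on $Z$ with poles bounded by $\mathfrak m$.

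\begin{proof}
With $z=1/\xi$ we have $G\,d\xi=-dz/z-dL$. So \eqref{eq:forms} says that $dL$ is a rational combination of a logarithmic differential and of pull-backs of the forms $dL_{\mu_j}$. If \eqref{eq:main} holds, then $\Tr L_{\mu_j}(W_j)$ is the sum of $L_{\mu_j}(f)$ over the eigenvalues $f$ of $W_j$, which are algebraic Puiseux series vanishing at $0$. This gives the necessity.

Conversely, assume $dL=q_0\,df_0/f_0+\sum q_jf_j^*(dL_{\mu_j})$. On the common Riemann surface choose a point above $z=0$ at which $\psi$ has the given expansion, and a local coordinate $t$ with $z=t^k$. Consider one term $f^*(dL_\mu)$. Let $Z$ be the Riemann surface of $\psi_\mu$, let $p$ be its point at which $\psi_\mu$ is the moment series, and let $\mathfrak m$ be the polar divisor of $dL_\mu$. Then $L_\mu=\ell\circ\iota$ near $p$, where $\ell$ is the primitive of an invariant form, and hence a local homomorphism $J\to\CC$.

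The path $\iota(f(t))$ is defined for small $t\neq0$. Its image in the abelian variety extends to $t=0$ and has a holomorphic algebraic lift to $J$. The difference between the path and this lift is a meromorphic algebraic path in the product of the groups $\CC^*$ and $\CC$. Therefore
$$\iota(f(t))=\gamma(t)+\gamma'(t)+\text{const},$$
where $\gamma$ is holomorphic and algebraic with $\gamma(0)=0$, and $\gamma'$ has powers of $t$ as its $\CC^*$-components and polynomials in $1/t$ as its $\CC$-components. So $f^*(dL_\mu)-d\ell(\gamma(t))$ is a linear combination of the forms $t^{-n}dt$, $n\geq1$. The same holds for $df_0/f_0-d\log B_0$, where $B_0(t)$ is $f_0$ divided by its leading term. Since $dL$ is holomorphic at $t=0$, these polar parts cancel, and we get
\begin{equation}\label{eq:paths}
L(t^k)=q_0\log B_0(t)+\sum_jq_j\,\ell_j(\gamma_j(t)).
\end{equation}

Next, the sum map from the $n$-th symmetric power of $Z\setminus\mathfrak m$ to $J$ is a submersion at the divisor $np$, if $n$ is large. Indeed, the first $n$ power sums of the local coordinate $z$ are coordinates there. So the pull-back of an invariant form vanishes at $np$ only if the corresponding form on $Z$ vanishes to order $n$ at $p$. For large $n$ this forces the form to be zero.

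The path $(q_j/k)\gamma_j(t)$ is well defined and algebraic for small $t$, because multiplication by a positive integer is a local isomorphism of $J$. Lift it by an algebraic local section of the sum map. This gives a monic polynomial whose lower coefficients are algebraic power series in $t$ vanishing at $0$, and whose roots $\rho$ satisfy
$$\sum_\rho L_{\mu_j}(\rho)=\frac{q_j}k\,\ell_j(\gamma_j(t)).$$
Multiply the polynomials obtained by the substitutions $t\mapsto\ee t$ with $\ee^k=1$. The product has coefficients in $\CC[[z]]$. Its companion matrix $W_j$, written with the ones above the diagonal, is small. Averaging \eqref{eq:paths} over these substitutions gives \eqref{eq:main}, with $B=\prod_\ee B_0(\ee t)^{q_0/k}$.
\end{proof}

\section{Some examples}

Consider first the semicircle law $\mu$. Its moment series satisfies $\psi_\mu=z^2(1+\psi_\mu)^2$, and $L_\mu=\log(1+\psi_\mu)-\psi_\mu/2$.

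\begin{proposition}\label{prop:semi}
A distribution $\tau$ is that of a tuple of complex polynomials in finitely many free semicircular variables if and only if $L_\tau\sim A+\log B$, with algebraic series $A$ and $B$ whose constant terms are $0$ and $1$.
\end{proposition}

\begin{proof}
By the formula for $L_\mu$ and Gaussian elimination, the right side of \eqref{eq:main} has this form. Conversely, given $A$, put
$$W=\begin{pmatrix}0&1\\-A(1-A)^{-2}&0\end{pmatrix}.$$
Then $W^2=-A(1-A)^{-2}\cdot1$, so that $\psi_\mu(W)=-A\cdot1$ and $\Tr L_\mu(W)=A+2\log(1-A)$. The last logarithm can be absorbed into $B$.
\end{proof}

The eigenvalues of $W$ are $\chi(-A)$ and $\tilde\chi(-A)$, where $\chi,\tilde\chi$ are the two inverses of $\psi_\mu$ which define the two $S$-transforms in \cite{RS}.

The symmetric Bernoulli law has $L=-\frac12\log(1-z^2)$, so its moments are those of a polynomial in free semicirculars. This polynomial cannot be selfadjoint, since the law of a non-constant selfadjoint one has no atoms \cite{SS}. Thus selfadjointness cannot be added to Theorem \ref{thm:main}, even for positive $\tau$. We do not determine which laws come from selfadjoint polynomials.

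The criterion of Theorem \ref{thm:one} is easy to read from the usual transforms. Put $g=G(\xi)$ and $u=\psi(z)$, so that $\xi=R(g)+1/g$ and $z=uS(u)/(1+u)$. Then
$$G\,d\xi=g\,dR(g)-\frac{dg}g,\qquad dL=\frac{du}{1+u}+u\,\frac{dS(u)}{S(u)}.$$
The second formula also holds for vanishing mean and non-zero second moment, with either of the two $S$-transforms. For instance, the product of a semicircular and a free Poisson variable has $S(u)=1/(\sqrt u\,(1+u))$ by \cite{RS}, and thus $L=2\log(1+\psi)-\frac32\psi$. Since $\exp L$ is transcendental, no element in the group algebra of a free group has these moments.

The two formulas are linear in $R$ and in $\log S$, up to logarithmic differentials. So let $R_j$ and $S_j$ be transforms of polynomials in free variables with laws in $\cM$, and let the $q_j$ be rational numbers of any sign. By Theorem \ref{thm:one}, $\sum q_jR_j$ is again the $R$-transform of such a polynomial. The same holds for $\prod S_j^{q_j}$ whenever it is the $S$-transform of some sequence. On the level of moments, free deconvolution therefore never leads out of the class of polynomials.

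Residues give simple obstructions. By \eqref{eq:forms}, all residues of $G\,d\xi$, on all sheets, lie in the rational span of $1$ and of the residues of the $G_\mu\,d\xi$. The free Poisson law of rate $\lambda$ has $R(g)=\lambda/(1-g)$, and so the residue $\lambda$ at $g=1$. Its moments are those of a polynomial in free semicirculars exactly when $\lambda$ is rational. The same example shows that no countable set $\cM$ produces all algebraic laws.

Our last example does involve the adjoint. It concerns the Fuglede--Kadison determinant $\Delta(a)=\exp\ff(\log|a|)$.

\begin{proposition}
The values of $\Delta$ on $\QQ[\FF_2]$ are exactly the non-negative real algebraic numbers.
\end{proposition}

\begin{proof}
That the values are algebraic already follows from Kontsevich's theorem. Indeed, for large $s$ we have $\Delta(a^*a+s)=s\exp(-L_{a^*a}(-1/s))$. So $P(s,\Delta(a^*a+s))=0$ for a rational polynomial $P$ which is not divisible by $s$. By analyticity this holds for all $s>0$, and we let $s$ decrease to $0$.

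Conversely, let $\alpha>0$ be algebraic of degree $m$. Define $Y=z_1+z_2Y^2+\dots+z_mY^m$ and $B=1+z_0Y$. By Theorem \ref{thm:group} there are $a_0,\dots,a_m\in\ZZ[\FF_2]$ with $L_a\sim\log B$. Hence $\Delta(1-\sum t_ia_i)=1/B(t)$ for all real $t$ near $0$.

For a rational number $\rho$ near $1/\alpha$ put $\delta=1/(\rho\alpha)-1$. The minimal polynomial of $1/\alpha$ gives an equation $\delta=e_0+\sum_{k=2}^me_k\delta^k$ with rational coefficients. As $\rho\to1/\alpha$, the numbers $\delta$ and $e_0$ tend to $0$ and the other $e_k$ stay bounded. Put $t_0=\ee$, $t_1=e_0/\ee$ and $t_k=e_k\ee^{k-1}$ for $k\geq2$. Choose first a small rational $\ee>0$, and then $\rho$ so that $t_1$ and $\delta/\ee$ are small. By uniqueness in the implicit function theorem, $Y(t)=\delta/\ee$. Thus $B(t)=1/(\rho\alpha)$, and $\alpha=\Delta(\rho^{-1}(1-\sum t_ia_i))$.
\end{proof}

\begin{thebibliography}{99}

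\bibitem{And} G. W. Anderson, \emph{Preservation of algebraicity in free probability}, arXiv:1406.6664.

\bibitem{BBGSS} J. Banks, J. Breuer, J. Garza-Vargas, E. Seelig, and B. Simon, \emph{A useful formula for periodic Jacobi matrices on trees}, Proc. Natl. Acad. Sci. USA, 121 (2024).

\bibitem{GB} J. Bellissard and S. Garoufalidis, \emph{Algebraic $G$-functions associated to matrices over a group-ring}, arXiv:0708.4234.

\bibitem{CS} N. Chomsky and M. P. Sch\"utzenberger, \emph{The algebraic theory of context-free languages}, in Computer Programming and Formal Systems, North-Holland, 1963, pp. 118--161.

\bibitem{DR} \'E. Delaygue and T. Rivoal, \emph{Abel's problem, Gauss and Cartier congruences over number fields}, arXiv:2501.16281.

\bibitem{Haa} U. Haagerup, \emph{On Voiculescu's $R$- and $S$-transforms for free non-commuting random variables}, Fields Inst. Commun., 12 (1997), pp. 127--148.

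\bibitem{Jac} G. Jacob, \emph{Sur un th\'eor\`eme de Shamir}, Information and Control, 27 (1975), pp. 218--261.

\bibitem{Kar} V. Kargin, \emph{Fuglede--Kadison determinants of shifted matrix semicircles}, arXiv:2610.15180.

\bibitem{KR} C. Kassel and C. Reutenauer, \emph{Algebraicity of the zeta function associated to a matrix over a free group algebra}, Algebra Number Theory, 8 (2014), pp. 497--511; arXiv:1303.3481.

\bibitem{Kon} M. Kontsevich, \emph{Noncommutative identities}, arXiv:1109.2469.

\bibitem{NS} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.

\bibitem{Pop} D. Popescu, \emph{General N\'eron desingularization and approximation}, Nagoya Math. J., 104 (1986), pp. 85--115.

\bibitem{RE} N. R. Rao and A. Edelman, \emph{The polynomial method for random matrices}, Found. Comput. Math., 8 (2008), pp. 649--702.

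\bibitem{RS} N. R. Rao and R. Speicher, \emph{Multiplication of free random variables and the $S$-transform: the case of vanishing mean}, Electron. Commun. Probab., 12 (2007), pp. 248--258.

\bibitem{Ros} D. J. Rosenkrantz, \emph{Matrix equations and normal forms for context-free grammars}, J. ACM, 14 (1967), pp. 501--507.

\bibitem{Sau} R. Sauer, \emph{Power series over the group ring of a free group and applications to Novikov--Shubin invariants}, in High-Dimensional Manifold Topology, World Scientific, 2003, pp. 449--468.

\bibitem{Ser} J.-P. Serre, \emph{Algebraic Groups and Class Fields}, Springer, 1988.

\bibitem{SS} D. Shlyakhtenko and P. Skoufranis, \emph{Freely independent random variables with non-atomic distributions}, Trans. Amer. Math. Soc., 367 (2015), pp. 6267--6291.

\bibitem{Stacks} The Stacks Project Authors, \emph{The Stacks Project}, section ``Approximation for henselian pairs''.

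\end{thebibliography}

\end{document}
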